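\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PDE}{\mathrm{PDE}}
\newcommand{\tT}{\widetilde{\mathcal T}}
\newcommand{\sigmam}{\Sigma_m^\phi}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{An Elementary Convergence Proof for the\\ Random Feature Method for Linear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Luo and Peng recently bounded the approximation and collocation errors associated with the random feature method in terms of eigenvalues of integral operators. Their upper bounds depend on an operator Bernstein inequality, and through it on Lieb's concavity theorem. We give a short proof that invokes no concentration theorem. We subtract the samples from a fixed operator one at a time and record how much of the spectrum remains above each threshold. The inequality $(a+b)^2\le 2a^2+2b^2$ gives a two-term recursion for the expected excess, and Markov's inequality completes the argument. The hypotheses, sampling densities, confidence levels and range of regularization parameters are unchanged, and the constant in the approximation bounds drops from $16$ to $2$. We also reprove the lower bounds by counting dimensions, and we derive all the activation-dependent eigenvalue bounds from polynomial approximation on an interval.
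\end{abstract}

\section{Introduction}

The random feature method (RFM) \cite{CCEY} looks for the solution of a linear boundary value problem
\begin{equation}\label{eq:pde}
\cL u^*=f^*\quad\text{in }\Omega,\qquad \cB u^*=g^*\quad\text{on }\partial\Omega
\end{equation}
in the span
\[
\sigmam:=\operatorname{span}\{\phi(\cdot,\bm\theta_1),\dots,\phi(\cdot,\bm\theta_m)\}
\]
of $m$ features with randomly drawn parameters. The coefficients are fitted by least squares at $n$ collocation points. Accuracy is therefore limited both by $m$ and by $n$.

Chen, Luo and Peng \cite{CLP} quantify the two limitations over the unit ball of the reproducing kernel Hilbert space (RKHS) generated by $\phi$. Their central results are high-probability upper bounds. For approximation, they build two scales of interpolation spaces, pass by duality to kernel ridge regression on the parameter set, and apply a theorem of Long, Peng and Wu \cite{LPW}. For collocation, they estimate the deviations of two empirical operators. Both arguments rest on Minsker's operator Bernstein inequality \cite{Minsker}.

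This paper proves the same results directly. The argument has three parts.
\begin{itemize}
\item \textbf{A one-sided sampling inequality.}
Let $T$ be a covariance operator and $A$ its empirical version under ridge leverage sampling at level $\lambda$. We show that $T\preccurlyeq 8A+2\lambda I$ with high probability. The proof, in Section~\ref{sec:sampling}, is less than a page long and works directly in infinite dimensions. Its tools are the spectral theorem for compact operators, induction, and Markov's inequality.

\item \textbf{Approximation and estimation.}
The approximation bound is this inequality restricted to the null space of $A$. The collocation bound is the same inequality evaluated at the error of the estimator. No duality theory or regression theorem is needed.

\item \textbf{Eigenvalue decay.}
A ridge feature becomes a polynomial in $\bm x$ when its profile is replaced by a polynomial. This observation treats finitely smooth, analytic and $\mathrm{ReLU}^k$ activations together, and it covers the interior and boundary terms at once.
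\end{itemize}

\subsection{Related Work}

\textbf{Random features and kernel methods.}
The theorems in Section~\ref{sec:main} are due to \cite{CLP}, apart from the explicit constants. Their closest predecessors are the eigenvalue bounds of Bach \cite{Bach} and the noiseless regression bounds of \cite{LPW}; see also \cite{KU} for recovery from function values and \cite{LW} for collocation with a fixed set of features. All of these rely on matrix or operator concentration. Ridge leverage sampling, normalization by $(T+\lambda I)^{-1/2}$, and the passage from an operator inequality to a projection error are standard, and we take them from \cite{AM,Bach,MM}. Our lower bounds use the usual argument from the theory of widths \cite{Pinkus}.

\textbf{Sums of random operators.}
Up to constants, our sampling inequality follows from \cite{Minsker}; the contribution here is its proof. The established approaches use the Golden--Thompson inequality \cite{AW,Oliveira}, Lieb's theorem \cite{Tropp12,Minsker}, exchangeable pairs with a mean value trace inequality \cite{MJCFT}, or symmetrization with high trace moments \cite{Tropp15}. We use none of these. The idea of following a spectral potential through rank-one updates comes from \cite{BSS,SV}, where the potential is the trace of a resolvent. The expected decrease of a trace also drives the analysis of randomly pivoted Cholesky \cite{CETW}, an adaptive scheme for which spectral-norm bounds are given in \cite{Epperly}. Lemma~\ref{lem:step} is a simple relative of the bounds on the error of a quantum test in terms of the overlap of two states \cite{FG}. We are not aware of an earlier use of the recursion \eqref{eq:recursion} over thresholds.

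\textbf{Eigenvalues of smooth kernels.}
Bounding eigenvalues by polynomial approximation of the kernel is a classical technique; see \cite{LR}. We apply it to the one-dimensional profile of each feature. This replaces the multivariate singular-value theorems of Volkov and the separate boundary lemmas used in \cite[Appendices A and B]{CLP}.

\subsection{Notations}

All Hilbert spaces are real and separable, and $(v\otimes v)y=\langle v,y\rangle v$. We write $A\preccurlyeq B$ when $B-A$ is positive semidefinite. For a self-adjoint operator $Q$, the positive part $Q_+$ is obtained by applying $x\mapsto x_+=\max\{x,0\}$ to its spectrum. If $K$ is compact and self-adjoint and $t>0$, then $(K-tI)_+$ has finite rank. Positive eigenvalues are listed in nonincreasing order, followed by zeros if there are finitely many. The Bochner space of square-integrable $H$-valued maps is $L^2(\rho;H)$, and $\log$ is the natural logarithm.

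Sections~\ref{sec:pre} and~\ref{sec:setting} fix the sampling densities and the setting. Section~\ref{sec:main} states the results, Section~\ref{sec:analysis} proves the error bounds, and Section~\ref{sec:conclusions} concludes. The eigenvalue bounds are proved in Appendix~\ref{app:activation}.

\section{Preliminaries}\label{sec:pre}

\subsection{Kernels and Covariance Operators}\label{sec:kernels}

Let $\rho$ be a probability measure, $H$ a Hilbert space, and $\psi\in L^2(\rho;H)$. Define
\[
\Psi:L^2(\rho)\to H,\quad \Psi b=\int b\,\psi\dd\rho,
\qquad
T=\Psi\Psi^*=\int\psi\otimes\psi\dd\rho .
\]
We call the trace-class operator $T$ the covariance of $\psi$. The operator $\Psi^*\Psi$ is the integral operator with kernel $\kappa(x,x')=\langle\psi(x),\psi(x')\rangle$, and it has the same positive eigenvalues $\mu_j$ as $T$. Orthonormal eigenvectors $y_j$ of $T$ for these eigenvalues give orthonormal eigenfunctions $e_j=\mu_j^{-1/2}\langle\psi(\cdot),y_j\rangle$ of $\Psi^*\Psi$. The upper bounds of \cite{CLP} are stated under the following condition.

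\begin{assumption}\label{ass:decay}
Either $\mu_j\asymp j^{-\beta}$ for some $\beta>1$, or $\mu_j\asymp\tau^{-j^{1/d}}$ for some $\tau>1$ and a positive integer $d$.
\end{assumption}

\subsection{Degrees of Freedom}

For $\lambda>0$, put $N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$. Assumption~\ref{ass:decay} gives $\mu_j\le C(l/j)^\beta\mu_l$ for $j\ge l$. In the second case this holds with $\beta=2$, because $j^2\tau^{-j^{1/d}}$ is eventually decreasing. Hence, with $C_*=1+C/(\beta-1)$,
\begin{equation}\label{eq:dof}
N(\mu_l)\le l+\sum_{j>l}\frac{\mu_j}{\mu_l}\le C_*l,\qquad l\ge1 .
\end{equation}
This is our only use of Assumption~\ref{ass:decay}.

The sampling density of \cite{CLP}, taken with respect to $\rho$, is
\[
q^*(\kappa,\rho,\lambda;x)
:=\frac12+\frac1{2N(\lambda)}\sum_j\frac{\mu_j}{\mu_j+\lambda}\,e_j(x)^2
=\frac12+\frac{\langle\psi(x),(T+\lambda I)^{-1}\psi(x)\rangle}{2N(\lambda)} .
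\]
The two expressions agree almost everywhere, since $\psi(x)\perp\ker T$ for almost every $x$. If $T=0$, we set $q^*=1$. When $x$ is drawn from $q^*\dd\rho$, the vector $v=\psi(x)/\sqrt{q^*(x)}$ satisfies
\begin{equation}\label{eq:leverage}
\EE\,v\otimes v=T,\qquad
\langle v,(T+\lambda I)^{-1}v\rangle\le2N(\lambda)\quad\text{almost surely}.
\end{equation}

\section{Problem Setting}\label{sec:setting}

\subsection{PDE Problem and RKHS}

Let $\Omega\subset\RR^d$ be a bounded Lipschitz domain. Let $\rho_I$ and $\rho_B$ be probability measures on $\Omega$ and $\partial\Omega$ whose densities with respect to volume and surface measure are positive almost everywhere. For a fixed $\eta>0$, the residual seminorm of \eqref{eq:pde} is given by
\[
\|u\|_{\cR_\eta}^2=\|\cL u\|_{L^2(\rho_I)}^2+\eta\|\cB u\|_{L^2(\rho_B)}^2 .
\]
We write $D_\cR$ for the space of functions on which it is defined and finite.

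The parameter set $\Theta$ is a bounded subset of a Euclidean space and carries a probability measure $\pi$. The feature function $\phi:\overline\Omega\times\Theta\to\RR$ is jointly measurable, belongs to $L^2(\rho_I\otimes\pi)$, and satisfies $\phi(\bm x,\cdot)\in L^2(\pi)$ for all $\bm x\in\Omega$. Write $\phi_{\bm\theta}=\phi(\cdot,\bm\theta)$ and $\Phi b=\int b(\bm\theta)\phi_{\bm\theta}\dd\pi$. The RKHS generated by $\phi$ is
\begin{equation}\label{eq:rkhs}
\cH_k=\{\Phi b:b\in L^2(\pi)\},\qquad
\|u\|_{\cH_k}=\min\{\|b\|_{L^2(\pi)}:\Phi b=u\}.
\end{equation}
In particular, $\Phi$ maps the unit ball of $L^2(\pi)$ onto that of $\cH_k$.

\subsection{Feature Assumptions}

The following hypotheses are those of \cite{CLP}.

\begin{assumption}\label{ass:sobolev}
For the given integer $r\ge0$, the map $\bm\theta\mapsto\phi_{\bm\theta}$ lies in $L^2(\pi;H^r(\Omega))$.
\end{assumption}

\begin{assumption}\label{ass:pde}
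The map $\bm\theta\mapsto\phi_{\bm\theta}$ lies in $L^2(\pi;V)$, where $V\subset D_\cR$ is a Banach space that embeds continuously in $C(\overline\Omega)$ and on which $\cL:V\to L^2(\rho_I)$ and $\cB:V\to L^2(\rho_B)$ are bounded.
\end{assumption}

\begin{assumption}\label{ass:points}
For fixed pointwise representatives, $u\mapsto\cL u(\bm x)$ and $u\mapsto\cB u(\bm y)$ are bounded linear functionals on $V$ for all $\bm x\in\Omega$ and $\bm y\in\partial\Omega$.
\end{assumption}

Bounded linear maps commute with Bochner integrals. Each operator or functional above may therefore be taken inside the integral defining $\Phi b$.

\subsection{Collocation-Based Estimator}

Take $n_I\ge1$ interior points $\bm x_1,\dots,\bm x_{n_I}$ and $n_B\ge1$ boundary points $\bm y_1,\dots,\bm y_{n_B}$. Set $n=n_I+n_B$, $\nu_I=n/n_I$, $\nu_B=n/n_B$ and $\nu_+=\max\{\nu_I,\nu_B\}$. The data $S_n(u^*)$ consist of these points and the values $\cL u^*(\bm x_i)$ and $\cB u^*(\bm y_i)$. Given sampling densities $q_I,q_B$ and $\lambda>0$, define
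\begin{align*}
\hat\cR_{n,\eta}(u)&=\frac1{n_I}\sum_{i=1}^{n_I}\frac{|\cL(u-u^*)(\bm x_i)|^2}{q_I(\bm x_i)}
+\frac\eta{n_B}\sum_{i=1}^{n_B}\frac{|\cB(u-u^*)(\bm y_i)|^2}{q_B(\bm y_i)},\\
\hat u_{n,\eta,\lambda}&=\argmin_{u\in\cH_k}\bigl\{\hat\cR_{n,\eta}(u)+\lambda\|u\|_{\cH_k}^2\bigr\}.
\end{align*}

\section{Main Results}\label{sec:main}

The bounds involve three kernels on $\Theta$:
\begin{align*}
\tilde k_r(\bm\theta,\bm\theta')&=\langle\phi_{\bm\theta},\phi_{\bm\theta'}\rangle_{H^r(\Omega)},\\
\tilde k_{\cR_\eta}(\bm\theta,\bm\theta')&=\langle\cL\phi_{\bm\theta},\cL\phi_{\bm\theta'}\rangle_{L^2(\rho_I)}
+\eta\langle\cB\phi_{\bm\theta},\cB\phi_{\bm\theta'}\rangle_{L^2(\rho_B)},\\
\tilde k_{\PDE}(\bm\theta,\bm\theta')&=\nu_I\langle\cL\phi_{\bm\theta},\cL\phi_{\bm\theta'}\rangle_{L^2(\rho_I)}
+\eta\nu_B\langle\cB\phi_{\bm\theta},\cB\phi_{\bm\theta'}\rangle_{L^2(\rho_B)} .
\end{align*}
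Their integral operators on $L^2(\pi)$ are $\tT_r$, $\tT_{\cR_\eta}$ and $\tT_\PDE$, with eigenvalues $\tilde\mu_j^{(r)}$, $\tilde\mu_j^{(\cR_\eta)}$ and $\mu_j^\PDE$.

\subsection{Approximation Error}

We treat the two error measures together. Let $(\|\cdot\|_*,\tilde k,\tilde\mu_j)$ stand for
\begin{itemize}
\item $(\|\cdot\|_{H^r(\Omega)},\tilde k_r,\tilde\mu_j^{(r)})$ under Assumption~\ref{ass:sobolev}, or
\item $(\|\cdot\|_{\cR_\eta},\tilde k_{\cR_\eta},\tilde\mu_j^{(\cR_\eta)})$ under Assumption~\ref{ass:pde}.
\end{itemize}
The first theorem is \cite[Theorems 1 and 3]{CLP}, with $2$ in place of $16$.

\begin{theorem}\label{thm:approx-upper}
Let $\{\tilde\mu_j\}$ satisfy Assumption~\ref{ass:decay}, with constant $C_*$ in \eqref{eq:dof}, and put $c_0=1/(60C_*)$. For $\delta\in(0,1)$ and $m/\log(14m/\delta)\ge1/c_0$, set
\[
l_m=\Bigl\lfloor\frac{c_0m}{\log(14m/\delta)}\Bigr\rfloor,\qquad
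p_m=q^*(\tilde k,\pi,\tilde\mu_{l_m};\cdot).
\]
Draw $\bm\theta_1,\dots,\bm\theta_m$ independently from $p_m\dd\pi$. With probability at least $1-\delta$,
\[
\sup_{\|u^*\|_{\cH_k}\le1}\ \inf_{u\in\sigmam}\|u-u^*\|_*^2\le2\tilde\mu_{l_m}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorems 2 and 4]{CLP}}]\label{thm:approx-lower}
For any $\bm\theta_1,\dots,\bm\theta_m\in\Theta$,
\[
\sup_{\|u^*\|_{\cH_k}\le1}\ \inf_{u\in\sigmam}\|u-u^*\|_*^2\ge\tilde\mu_{m+1}.
\]
\end{theorem}

\subsection{Estimation Error}

Assumptions~\ref{ass:pde} and~\ref{ass:points} are in force in this subsection. Define
\[
k_\cL(\bm x,\bm x')=\langle\cL\phi(\bm x,\cdot),\cL\phi(\bm x',\cdot)\rangle_{L^2(\pi)},\qquad
k_\cB(\bm y,\bm y')=\langle\cB\phi(\bm y,\cdot),\cB\phi(\bm y',\cdot)\rangle_{L^2(\pi)} .
\]

\begin{theorem}[{\cite[Theorem 5]{CLP}}]\label{thm:est-upper}
Let $\{\mu_j^\PDE\}$ satisfy Assumption~\ref{ass:decay}, with constant $C_*$ in \eqref{eq:dof}, and put $c_0=1/(60C_*\nu_+)$. For $\delta\in(0,1)$ and $n/\log(28n/\delta)\ge1/c_0$, set
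\[
l_n=\Bigl\lfloor\frac{c_0n}{\log(28n/\delta)}\Bigr\rfloor,\quad
q_I=q^*(k_\cL,\rho_I,\mu_{l_n}^\PDE;\cdot),\quad
q_B=q^*(k_\cB,\rho_B,\mu_{l_n}^\PDE/\eta;\cdot).
\]
Draw the interior points from $q_I\dd\rho_I$ and the boundary points from $q_B\dd\rho_B$, all independently. With probability at least $1-\delta$,
\[
\sup_{\|u^*\|_{\cH_k}\le1}\|\hat u_{n,\eta,\lambda}-u^*\|_{\cR_\eta}^2\le4\mu_{l_n}^\PDE
\qquad\text{simultaneously for all }0<\lambda\le\mu_{l_n}^\PDE .
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 6 and Corollary 7]{CLP}}]\label{thm:est-lower}
For any collocation points and any map $\mathcal G$ from the data to $D_\cR$,
\[
\sup_{\|u^*\|_{\cH_k}\le1}\|\mathcal G(S_n(u^*))-u^*\|_{\cR_\eta}^2\ge\frac{\mu_{n+1}^\PDE}{\nu_+}.
\]
If $\mathcal G$ takes values in a fixed space $\sigmam$, the right side can be replaced by $\max\{\mu_{m+1}^\PDE,\mu_{n+1}^\PDE\}/\nu_+$.
\end{theorem}

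\subsection{Eigenvalue Decay and Activation Regularity}

Now let $\phi(\bm x,\bm\theta)=\sigma(\bm k^\top\bm x+b)$, where $\bm\theta=(\bm k,b)$ ranges over a compact set $\Theta$. Fix $M>\max_{\overline\Omega\times\Theta}|\bm k^\top\bm x+b|$. Let $\cL$ be a second-order operator in nondivergence form with coefficients in $L^\infty(\Omega)$, and let $\cB u=u|_{\partial\Omega}$. We assume that $\rho_I$ has a bounded density, while $\rho_B$ may be any probability measure on $\partial\Omega$. The numbers $r,\eta,\nu_I,\nu_B$ are fixed.

\begin{theorem}[{\cite[Theorems 8 and 9]{CLP}}]\label{thm:activation}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sigma\in H^p([-M,M])\cap C^{p-1}([-M,M])$ for an integer $p\ge\max\{2,r\}$, then
\[
\tilde\mu_j^{(r)}=o\bigl(j^{-1-2(p-r)/d}\bigr),\qquad
\mu_j^\PDE=o\bigl(j^{-1-2(p-2)/d}\bigr).
\]
\item[(ii)] If $\sigma$ is real analytic in a neighborhood of $[-M,M]$, then both sequences are $O(e^{-cj^{1/d}})$ for some $c>0$.
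\item[(iii)] If $\sigma=\mathrm{ReLU}^k$ for an integer $k\ge1$, then
\[
\tilde\mu_j^{(r)}=O\bigl(j^{-1-(2(k-r)+1)/d}\bigr)\ \ (r\le k),\qquad
\mu_j^\PDE=O\bigl(j^{-1-(2k-3)/d}\bigr)\ \ (k\ge2).
\]
\end{enumerate}
\end{theorem}

\section{Approximation and Estimation Analysis}\label{sec:analysis}

We first prove the sampling inequality in an abstract Hilbert space. We then apply it to the sampled features and to the sampled equations.

\subsection{A Sampling Inequality in Hilbert Spaces}\label{sec:sampling}

The quantity $\tr(K-tI)_+$ is the total amount by which the eigenvalues of $K$ exceed $t$. The next lemma shows how much of this excess one sample removes.

\begin{lemma}\label{lem:step}
Let $Q=K-tI$, where $K$ is compact and self-adjoint and $t>0$, and let $G=Q_+-(Q-I)_+$. If $\|w\|\le1$, then
\[
\tr(Q-w\otimes w)_+\le\tr Q_+-\tfrac12\langle w,Gw\rangle .
\]
\end{lemma}

\begin{proof}
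Let $P$ be the orthogonal projection onto the finite-dimensional range of $(Q-w\otimes w)_+$. Since $Q\preccurlyeq Q_+$,
\[
\tr(Q-w\otimes w)_+=\tr(PQ)-\|Pw\|^2\le\tr(PQ_+)-\|Pw\|^2 .
\]
The identity $x_+-(x-1)_+=\min\{x_+,1\}$ shows that $0\preccurlyeq G\preccurlyeq I$ and $G\preccurlyeq Q_+$. The vector $z=w-Pw$ lies in the range of $I-P$ and has norm at most one. Therefore
\[
\tfrac12\langle w,Gw\rangle\le\langle Pw,GPw\rangle+\langle z,Gz\rangle
\le\|Pw\|^2+\tr\bigl((I-P)Q_+\bigr).
\]
Adding the two displays proves the lemma.
\end{proof}

\begin{proposition}\label{prop:sampling}
Let $v_1,\dots,v_n$ be independent copies of a random vector $v$ with $\EE\|v\|^2<\infty$, and put
\[
T=\EE\,v\otimes v,\qquad A=\frac1n\sum_{i=1}^nv_i\otimes v_i .
\]
Let $\lambda>0$, $F\ge1$ and $\delta\in(0,1)$. Suppose that $\langle v,(T+\lambda I)^{-1}v\rangle\le F$ almost surely and that $n\ge30F\log(2F/\delta)$. Then, with probability at least $1-\delta$,
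\begin{equation}\label{eq:sampling}
T\preccurlyeq8A+2\lambda I .
\end{equation}
\end{proposition}

\begin{proof}
Put $S=T(T+\lambda I)^{-1}$ and $w_i=F^{-1/2}(T+\lambda I)^{-1/2}v_i$. Then $0\preccurlyeq S\preccurlyeq I$, $\|w_i\|\le1$ and $\EE\,w_i\otimes w_i=S/F$. In particular, $\tr S\le F$. Let $s=n/(8F)$, so that $s\ge\frac{30}{8}\log2>2$, and define
\[
K_i=3sS-\sum_{j\le i}w_j\otimes w_j,\qquad
h_i(t)=\EE\tr(K_i-tI)_+\quad\text{for }t\ge3s/2 .
\]
These expectations are finite because $K_i\preccurlyeq3sS$. Since
\[
K_n=s\,(T+\lambda I)^{-1/2}(3T-8A)(T+\lambda I)^{-1/2},
\]
the claim \eqref{eq:sampling} is equivalent to $K_n\preccurlyeq2sI$.

Apply Lemma~\ref{lem:step} with $Q=K_i-tI$ and $w=w_{i+1}$. The operator $G$ is a nonnegative combination of projections $e\otimes e$, where each $e$ is a unit eigenvector of $K_i$ with eigenvalue above $t\ge3s/2$. As $K_i\preccurlyeq3sS$, each such $e$ satisfies $\langle e,Se\rangle\ge\frac12$. By independence,
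\[
\EE\langle w_{i+1},Gw_{i+1}\rangle=\frac{\EE\tr(SG)}F\ge\frac{\EE\tr G}{2F}=\frac{h_i(t)-h_i(t+1)}{2F}.
\]
The lemma thus gives
\begin{equation}\label{eq:recursion}
h_{i+1}(t)\le\Bigl(1-\frac1{4F}\Bigr)h_i(t)+\frac1{4F}\,h_i(t+1).
\end{equation}
For $0\le x\le1$ we have $(3sx-t)_+\le x(3s-t)_+\le x\,2^{3s-t}$. Summing over the eigenvalues $x$ of $S$ gives $h_0(t)\le F\,2^{3s-t}$. By \eqref{eq:recursion} and induction on $i$,
\[
h_i(t)\le F\,2^{3s-t}\Bigl(1-\frac1{8F}\Bigr)^i\qquad\text{for all }t\ge3s/2 .
\]

Take $t=2s-1$, which is allowed since $s>2$. If \eqref{eq:sampling} fails, then $K_n$ has an eigenvalue above $2s$, so $\tr(K_n-tI)_+>1$. By Markov's inequality, this has probability at most
\[
h_n(2s-1)\le2F(2/e)^s\le2Fe^{-n/(30F)}\le\delta ,
\]
where we used $(1-\log2)/8>1/30$.
\end{proof}

\begin{remark}[A coupon-collecting interpretation]
Suppose that the $w_i$ are drawn from an orthonormal family, viewed as coupon types. Each draw lowers one diagonal entry of $K_i$ by one. Up to rounding, $\tr(K_i-tI)_+$ counts the coupons still needed to bring every entry down to $t$, and $\tr G$ counts the types that are still needed. Lemma~\ref{lem:step} says that this bookkeeping survives without orthogonality, at the cost of a factor $2$.
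\end{remark}

\subsection{Approximation Error Analysis}

In the Sobolev case, let $H=H^r(\Omega)$ and $Ju=u$. In the residual case, let $H=L^2(\rho_I)\oplus L^2(\rho_B)$ and $Ju=(\cL u,\sqrt\eta\,\cB u)$. In both cases $\|u\|_*=\|Ju\|_H$. Apply Section~\ref{sec:kernels} to $\rho=\pi$ and $\psi(\bm\theta)=J\phi_{\bm\theta}$. Then $\kappa=\tilde k$, $\Psi=J\Phi$, and $T$ has eigenvalues $\tilde\mu_j$.

Let $\Pi$ be the orthogonal projection onto $\{\psi(\bm\theta_1),\dots,\psi(\bm\theta_m)\}^\perp$. By \eqref{eq:rkhs},
\begin{equation}\label{eq:error}
\sup_{\|u^*\|_{\cH_k}\le1}\ \inf_{u\in\sigmam}\|u-u^*\|_*^2
=\sup_{\|b\|\le1}\|\Pi\Psi b\|^2=\|\Pi T\Pi\| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:approx-upper}]
Take $\lambda=\tilde\mu_{l_m}$, $F=2C_*l_m\ge1$ and $v_i=\psi(\bm\theta_i)/\sqrt{p_m(\bm\theta_i)}$. The definition of $l_m$ gives $30F\log(14m/\delta)\le m$. Hence $F\le m$, and so $30F\log(2F/\delta)\le m$. By \eqref{eq:dof} and \eqref{eq:leverage}, Proposition~\ref{prop:sampling} applies. Since $\Pi A\Pi=0$, it gives $\|\Pi T\Pi\|\le2\lambda$ with probability at least $1-\delta$. Now use \eqref{eq:error}.
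\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx-lower}]
We may assume $\tilde\mu_{m+1}>0$. The span of the first $m+1$ eigenvectors of $T$ contains a unit vector $y$ orthogonal to all $\psi(\bm\theta_i)$. Thus $\|\Pi T\Pi\|\ge\langle y,Ty\rangle\ge\tilde\mu_{m+1}$, and \eqref{eq:error} applies.
\end{proof}

\subsection{Estimation Error Analysis}

We now work in $H=L^2(\pi)$, with $\psi_I(\bm x)=\cL\phi(\bm x,\cdot)$ and $\psi_B(\bm y)=\sqrt\eta\,\cB\phi(\bm y,\cdot)$. By Assumptions~\ref{ass:pde} and~\ref{ass:points}, these are elements of $H$, and
\begin{equation}\label{eq:rows}
\langle\psi_I(\bm x),b\rangle=(\cL\Phi b)(\bm x),\qquad
\langle\psi_B(\bm y),b\rangle=\sqrt\eta\,(\cB\Phi b)(\bm y).
\end{equation}
In particular, both maps are measurable. They are square integrable because $\cL\Phi$ and $\cB\Phi$ are Hilbert--Schmidt by Assumption~\ref{ass:pde}. Let $T_I$ and $T_B$ be their covariances under $\rho_I$ and $\rho_B$. Squaring and integrating \eqref{eq:rows} gives
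\begin{equation}\label{eq:operators}
\|\Phi b\|_{\cR_\eta}^2=\langle b,\tT_{\cR_\eta}b\rangle,\qquad
\tT_{\cR_\eta}=T_I+T_B,\qquad
\tT_\PDE=\nu_IT_I+\nu_BT_B .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:est-upper}]
Put $\lambda_n=\mu_{l_n}^\PDE$ and $F=2C_*l_n\ge1$. Multiplying a kernel and its level by the same constant does not change $q^*$. Hence $q_I$ and $q_B$ are the densities $q^*$ of $\psi_I$ and $\psi_B$ at the common level $\lambda_n$. By \eqref{eq:operators} and the min--max principle, the $j$th eigenvalues of $T_I$ and $T_B$ are at most $\mu_j^\PDE$. So \eqref{eq:dof} gives $2N(\lambda_n)\le F$ for both operators. The definition of $l_n$ gives $F\le n$ and
\[
\min\{n_I,n_B\}=n/\nu_+\ge30F\log(28n/\delta)\ge30F\log(4F/\delta).
\]
In view of \eqref{eq:leverage}, we may apply Proposition~\ref{prop:sampling} to the vectors $\psi_I(\bm x_i)/\sqrt{q_I(\bm x_i)}$ and to the vectors $\psi_B(\bm y_i)/\sqrt{q_B(\bm y_i)}$, each time with $\delta/2$. Let $A$ be the sum of the two empirical operators. With probability at least $1-\delta$,
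\begin{equation}\label{eq:event}
\tT_{\cR_\eta}\preccurlyeq8A+4\lambda_nI .
\end{equation}

Assume \eqref{eq:event}. Let $0<\lambda\le\lambda_n$ and $u^*=\Phi b^*$ with $\|b^*\|\le1$. By \eqref{eq:rkhs} and \eqref{eq:rows}, $\hat u_{n,\eta,\lambda}=\Phi\hat b$, where $\hat b$ minimizes $\langle b-b^*,A(b-b^*)\rangle+\lambda\|b\|^2$. Thus $e=\hat b-b^*$ solves $(A+\lambda I)e=-\lambda b^*$. Pairing this equation with $e$ and writing $\varepsilon=\|e\|$, we obtain
\[
0\le\langle e,Ae\rangle\le\lambda(\varepsilon-\varepsilon^2)\le\lambda_n(\varepsilon-\varepsilon^2).
\]
By \eqref{eq:operators} and \eqref{eq:event},
\[
\|\hat u_{n,\eta,\lambda}-u^*\|_{\cR_\eta}^2
\le8\lambda_n(\varepsilon-\varepsilon^2)+4\lambda_n\varepsilon^2
=4\lambda_n\bigl(1-(1-\varepsilon)^2\bigr)\le4\lambda_n .
\]
The event \eqref{eq:event} depends on neither $u^*$ nor $\lambda$, so the bound holds for all of them at once.
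\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est-lower}]
By \eqref{eq:operators}, $\tT_\PDE\preccurlyeq\nu_+\tT_{\cR_\eta}$. For the first claim we may assume $\mu_{n+1}^\PDE>0$. The span of the first $n+1$ eigenvectors of $\tT_\PDE$ contains a unit vector $b$ orthogonal to all $\psi_I(\bm x_i)$ and $\psi_B(\bm y_i)$. By \eqref{eq:rows}, the targets $\pm\Phi b$ produce the same data. By the triangle inequality, the squared error of $\mathcal G$ at one of them is at least $\|\Phi b\|_{\cR_\eta}^2\ge\mu_{n+1}^\PDE/\nu_+$.

If $\mathcal G$ takes values in $\sigmam$, Theorem~\ref{thm:approx-lower} also bounds its worst-case squared error from below by $\tilde\mu_{m+1}^{(\cR_\eta)}\ge\mu_{m+1}^\PDE/\nu_+$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The upper bounds of \cite{CLP} need only a one-sided comparison between a covariance operator and its empirical version, and a fixed constant in that comparison is enough. Such a comparison follows from a scalar recursion for the spectral excess above a threshold. The approximation and collocation theorems are then a few lines of linear algebra each. The recursion does not give two-sided concentration, which these theorems do not require. As in \cite{CLP}, the collocation upper bound concerns the regularized estimator over the whole RKHS; we prove no upper bound for unregularized least squares over $\sigmam$.

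\appendix
\numberwithin{equation}{section}

\section{Proof of the Activation-Dependent Eigenvalue Bounds}\label{app:activation}

For $f\in L^2(0,1)$, let $E_D(f)$ be the $L^2$ distance from $f$ to the polynomials of degree at most $D$, and let
\[
\omega(f,h)=\sup_{0<u\le h}\|f(\cdot+u)-f\|_{L^2(0,1-u)} .
\]
This modulus is at most $2\|f\|_{L^2}$ and tends to zero with $h$. We use two textbook theorems on an interval \cite[Chapter 7]{DL}.
\begin{itemize}
\item \emph{Jackson's theorem.} If $f\in H^s(0,1)$ for an integer $s\ge0$ and $D>s$, then $E_D(f)\le C_sD^{-s}\omega(f^{(s)},1/D)$.
\item \emph{Bernstein's theorem.} If $f$ is real analytic in a neighborhood of a compact interval, there are $C,c>0$ such that its uniform distance on that interval from the polynomials of degree at most $D$ is at most $Ce^{-cD}$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:activation}]
For the Sobolev eigenvalues, let $J$ be the identity of $H^r(\Omega)$. For the PDE eigenvalues, put $r=2$ and
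\[
Ju=\bigl(\sqrt{\nu_I}\,\cL u,\ \sqrt{\eta\nu_B}\,u|_{\partial\Omega}\bigr)\in L^2(\rho_I)\oplus L^2(\rho_B).
\]
In either case, we must bound the eigenvalues $\mu_j$ of the covariance $T$ of $\psi(\bm\theta)=J\phi_{\bm\theta}$. The constants below do not depend on $\bm\theta$, $D$ or $j$.

\emph{Reduction to an interval.}
Write $\bm k=|\bm k|\bm\xi$ with $|\bm\xi|=1$, choosing $\bm\xi$ arbitrarily if $\bm k=\bm0$. Let $t_{\bm\theta}(\bm x)$ be the increasing affine function of $\bm\xi^\top\bm x$ whose minimum and maximum on $\overline\Omega$ are $0$ and $1$. Then
\[
\phi_{\bm\theta}=g_{\bm\theta}\circ t_{\bm\theta},\qquad g_{\bm\theta}(t)=\sigma(a+\ell t),
\]
where $a$ and $\ell\ge0$ depend on $\bm\theta$ and $[a,a+\ell]\subset[-M,M]$. Since $\Omega$ is bounded and contains a ball, $|\nabla t_{\bm\theta}|$ lies between two positive constants. The chain rule and Fubini's theorem give
\begin{equation}\label{eq:ridge}
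\|J(g\circ t_{\bm\theta})\|\le C\|g\|_{H^r(0,1)}\qquad\text{for all }g\in H^r(0,1).
\end{equation}
In the PDE case, the interior term uses the boundedness of the coefficients and of the density of $\rho_I$. The boundary term uses $\sup|g|\le C\|g\|_{H^2(0,1)}$.

For $D\ge r$, let $P$ be the orthogonal projection onto the image under $J$ of the polynomials in $\bm x$ of degree at most $D$. Its rank is at most $R=(D+1)^d$. Put $\Delta_D(\bm\theta)=\|(I-P)\psi(\bm\theta)\|$. Integrate a best approximation of $g_{\bm\theta}^{(r)}$ of degree at most $D-r$ a total of $r$ times, matching the lower derivatives of $g_{\bm\theta}$ at $0$. The result is a polynomial of degree at most $D$ within $CE_{D-r}(g_{\bm\theta}^{(r)})$ of $g_{\bm\theta}$ in $H^r(0,1)$. By \eqref{eq:ridge},
\begin{equation}\label{eq:distance}
\Delta_D(\bm\theta)\le CE_{D-r}\bigl(g_{\bm\theta}^{(r)}\bigr).
\end{equation}
Since $\tr(PT)\le\mu_1+\dots+\mu_R$, we also have
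\[
R\mu_{2R}\le\sum_{i>R}\mu_i\le\tr\bigl((I-P)T\bigr)=\int\Delta_D^2\dd\pi .
\]
For large $j$, take the largest $D$ with $2(D+1)^d\le j$. Then
\begin{equation}\label{eq:eigen}
\mu_j\le\frac Cj\int\Delta_D^2\dd\pi,\qquad D\asymp j^{1/d}.
\end{equation}

\emph{Finite regularity.}
Suppose that $\sigma\in H^p([-M,M])$ with $p\ge\max\{1,r\}$. For $D>2p$, Jackson's theorem and \eqref{eq:distance} give
\begin{equation}\label{eq:jackson}
\Delta_D(\bm\theta)\le CD^{r-p}\,\omega\bigl(g_{\bm\theta}^{(p)},2/D\bigr).
\end{equation}
The bound $\|g_{\bm\theta}^{(p)}\|_{L^2(0,1)}^2\le\ell^{2p-1}\|\sigma^{(p)}\|_{L^2(-M,M)}^2$ is uniform in $\bm\theta$, because $\ell\le2M$. Dominated convergence now gives $\int\Delta_D^2\dd\pi=o(D^{2(r-p)})$, and \eqref{eq:eigen} proves (i).

\emph{Analytic regularity.}
We have $g_{\bm\theta}^{(r)}(t)=\ell^r\sigma^{(r)}(a+\ell t)$. Bernstein's theorem for $\sigma^{(r)}$ on $[-M,M]$ and \eqref{eq:distance} give $\Delta_D\le Ce^{-cD}$. Then \eqref{eq:eigen} proves (ii).

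\emph{Rectified powers.}
For $\sigma=\mathrm{ReLU}^k$, use \eqref{eq:jackson} with $p=k$. The function $g_{\bm\theta}^{(k)}$ is piecewise constant with at most one jump, of size at most $k!(2M)^k$. Hence $\omega(g_{\bm\theta}^{(k)},h)\le Ch^{1/2}$ and $\Delta_D^2\le CD^{-2(k-r)-1}$. Then \eqref{eq:eigen} proves (iii).
\end{proof}

\end{document}
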